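\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand\K{\mathbb{K}}
\newcommand\Span[1]{\langle #1\rangle}
\newcommand\KX{\K\Span{X}}
\newcommand\KY{\K\Span{Y}}
\newcommand\w{\mathbf{w}}
\newcommand\s{\mathbf{s}}

\title{Decidable and universal assumptions for operator identities over labelled quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Whether an operator identity follows from given assumptions depends on
  the labelled quiver that records domains and codomains. We fix the
  assumptions, as noncommutative polynomials over a computable field, and
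  ask when their consequences are decidable for every finite quiver, where
  additional labels are allowed. We answer this for all finite sets of
  polynomials without constant term and for all single nonconstant
  polynomials. For a single polynomial, the answer is positive exactly when
  equating its monomials gives a congruence with finite classes, or when it
  is univariate with nonzero constant term. Otherwise, there is one quiver
  for which the problem is as hard as the halting problem. For instance,
  this happens for the fundamental theorem of calculus $di=1$ and for
  $x^2=x$, but not for $x^2=1$.
\end{abstract}

\section{Introduction}

To prove identities of linear operators by computer, one encodes the
assumptions by a set $F$ of noncommutative polynomials and the claim by a
polynomial $f$. Domains and codomains are described by a quiver $Q$ whose
edges are labelled by the indeterminates. A label may occur several times,
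as when one symbol denotes differentiation on several function spaces.
Raab, Regensburger, and Hossein Poor~\cite[Thm.~16]{RRH} showed that
computations may ignore $Q$ if the assumptions are uniformly compatible,
that is, if all monomials of an assumption can be read between the same
pairs of vertices. Chenavier, Hofstadler, Raab, and
Regensburger~\cite{CHRR} dropped this hypothesis. They call $f$ a
$Q$-consequence of $F$ if it has a representation in terms of $F$ that
respects $Q$, and they give conditions under which rewriting finds one.

Without uniform compatibility, the quiver controls in which contexts an
assumption may be used. A simple ideal $(F)$ may then have complicated
$Q$-consequences. Since the framework is meant for applying the same
assumptions in many situations, we ask the following question.
\begin{center}
  \emph{For which $F$ are the $Q$-consequences decidable for every finite $Q$?}
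\end{center}
We work over a computable field. The quiver may contain additional labels,
which stand for operators about which nothing is assumed.

We answer the question in two cases. For a finite set $F$ without constant
terms, the answer is positive if and only if an explicit graph on the
monomials has only finite components (Theorem~\ref{thm:sets}). For a single
nonconstant polynomial $g$, the answer is positive if and only if one of
the following holds (Theorem~\ref{thm:single}):
\begin{enumerate}
\item equating the monomials of $g$ generates a congruence on words all of
  whose classes are finite;
\item $g$ involves only one indeterminate and has a nonzero constant term.
\end{enumerate}
In both theorems, when the condition fails, the problem is
$\Sigma_1$-complete for a fixed quiver with two additional labels. For a
single polynomial, this holds already for claims $agb$ with monomials
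$a,b$, whose ideal membership is evident. The same classification holds for
validity of the claim in all consistent representations that satisfy the
assumptions.

In Section~\ref{sec:admissible}, we describe restrictions on contexts that
a quiver can impose. In Section~\ref{sec:machines}, we use them to encode
machines whose registers hold monomials. Section~\ref{sec:counters} shows
that any infinite connected set of register contents can serve as a
counter. Since nothing is known about the shape of this set, we move a
second register as a counterweight. The two classifications follow in
Sections~\ref{sec:sets} and~\ref{sec:single}.

Undecidability for suitably constructed assumptions is classical: a quiver
with one vertex suffices to express the word problem for
semigroups~\cite{Post}. Here, the assumptions are prescribed, so the whole
computation has to be carried by the quiver. Hofstadler, Raab, and
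Regensburger~\cite{HRR} give a semi-decision procedure for first-order
operator statements, in a logic where each symbol has one domain and one
codomain. The closest setting in formal language theory is string
rewriting controlled by regular languages, see~\cite{Chottin,Senizergues}.
In particular, Latteux and Roos~\cite{LR} show that one controlled
insertion rule can transform a finite language into one that is not
context-free. We know of no classification of the present kind in either
setting.

Several tools are borrowed. We use Minsky's counter machines~\cite{Minsky}
and Post's observation~\cite{Post} that allowing backward steps does not
affect halting of a deterministic machine. Lemma~\ref{lem:mountain} is a
variant of the mountain climbing theorem~\cite{Whittaker}, proved by a
parity argument in the spirit of~\cite{GPY}. Gains of walks come from the
theory of gain graphs~\cite{Zaslavsky}, and for polynomials with constant
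term, the quivers $\Theta_g$ below are flower automata~\cite{BPR}.

The following example will accompany the constructions.

\begin{example}\label{ex:running}
  The polynomial $g=di-1$ expresses that differentiation undoes
  integration. Membership in $(g)$ is decided by deleting factors $di$.
  Let $Q$ consist of two paths, labelled $zdiz$ and $zz$, that share only
  their source and their target, together with a separate vertex with
  loops $d$ and $i$. Then $zgz$ makes sense as an operator and lies in
  $(g)$. It is not a $Q$-consequence, because $g$ makes sense only at the
  separate vertex. We will see that, for a larger quiver, no algorithm
  decides which multiples $agb$ are $Q$-consequences.
\end{example}

\section{Preliminaries}

We first collect the notions from~\cite{RRH,CHRR} needed to state the
problem. Throughout, $\K$ is a computable field, $X$ is a finite alphabet,
and $F\subseteq\KX$ is a finite set of nonconstant polynomials of degree at
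most $\Delta$. We write $\Span{X}$ for the set of monomials (words), $|w|$
for the length of $w$, and $\K L$ for the linear span of a set $L$ of
words. A \emph{term} is a nonzero scalar multiple of a monomial.

Let $Q$ be a finite quiver with edges labelled in a finite alphabet
$Y\supseteq X$. Labels of paths are written from right to left, like
compositions of operators. The set $\sigma(m)$ of \emph{signatures} of a
monomial $m$ consists of the pairs $(u,v)$ such that some path from $u$ to
$v$ has label $m$. Empty paths have label $1$. For a polynomial $f$, we put
$\sigma(f)=\bigcap_{m\in\supp(f)}\sigma(m)$, and $f$ is \emph{compatible}
if $\sigma(f)\neq\emptyset$. If all elements of $F$ are compatible, we call
$Q$ a \emph{quiver for $F$}.

A triple $(a,g,b)$ with $g\in F$ and $a,b\in\KY$ is \emph{admissible at}
$(u,v)$ if there are vertices $p,q$ with
\begin{equation}\label{equ:admissible}
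  (u,p)\in\sigma(b),\qquad(p,q)\in\sigma(g),\qquad(q,v)\in\sigma(a).
\end{equation}
A compatible $f$ is a \emph{$Q$-consequence} of $F$ if it is a sum of
products $agb$ whose triples are admissible at every signature of
$f$~\cite[Def.~2]{CHRR}.

A representation of $Q$ assigns vector spaces, of any dimension, to
vertices and linear maps to edges. It is \emph{consistent} if paths with
equal source, target, and label induce equal maps. In that case, each
signature of $f$ yields a linear map, called a \emph{realization} of $f$.
We call a compatible $f$ \emph{valid} if its realizations vanish in every
consistent representation in which all realizations of elements of $F$
vanish. All $Q$-consequences are valid~\cite[Thm.~2]{CHRR}.

\begin{definition}
  The set $F$ is \emph{decidable} if, for every quiver $Q$ for $F$, the set
  of $Q$-consequences and the set of valid polynomials are decidable. It is
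  \emph{universal} if, for some quiver for $F$, both sets are
  $\Sigma_1$-complete under many-one reductions.
\end{definition}

Free groups are residually finite. So, for any alphabet $Y$, there is a
morphism $\gamma$ from $\Span{Y}$ to a finite group that is injective on
words of length at most $\Delta$. The letter $\gamma$ always denotes such a
morphism.

\section{Admissible multiples}
\label{sec:admissible}

In this section, we translate both problems into linear algebra and
construct quivers with prescribed consequences. From now on, the cofactors
$a,b$ in a triple are monomials. For a set $S$ of pairs of vertices, let
$J_S$ be spanned by the products $agb$ whose triples are admissible at all
elements of $S$. We abbreviate $J_{\{(u,v)\}}$ by $J_{u,v}$.

\begin{lemma}\label{lem:linear}
  A compatible polynomial $f$ is a $Q$-consequence if and only if
  $f\in J_{\sigma(f)}$. It is valid if and only if $f\in J_{u,v}$ for all
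  $(u,v)\in\sigma(f)$.
\end{lemma}

\begin{proof}
  For the first statement, expand cofactors into monomials. In the second,
  the condition is sufficient, since the realization of an admissible
  product factors through a realization of $g$. For necessity, fix $u$ and
  assign to each vertex $v$ the space
  $\{h\in\KY\mid(u,v)\in\sigma(h)\}/J_{u,v}$. Let each edge act by left
  multiplication with its label. This representation is consistent and all
  realizations of elements of $F$ vanish. The realization of $f$ at $(u,v)$
  maps the class of $1$ to the class of $f$.
\end{proof}

Hence, both sets are recursively enumerable, and they agree on polynomials
with exactly one signature.

Admissibility of one triple may force admissibility of others. To keep
track of this, let $\Theta_g$ be the quiver with an entry vertex, an exit
vertex, and one path from entry to exit for each nonempty monomial of $g$.
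These paths have disjoint interiors. If $g$ has a constant term, entry and
exit are identified. We obtain $Q(a,g,b)$ by attaching a new path labelled
$b$ that ends at the entry and a new path labelled $a$ that starts at the
exit. We define $U(a,g,b)$ as the space $J_{u,v}$ of this quiver, where $u$
is the start of the first path and $v$ is the end of the second.

A monomial is \emph{dead} if it contains the monomial of a term in $F$ as a
factor. We write $Z$ for the span of the dead monomials over the alphabet
at hand.

\begin{lemma}\label{lem:local}
  \begin{enumerate}
  \item In any quiver, $J_S$ is the sum of the spaces $U(a,g,b)$ over the
    triples admissible at all elements of $S$.
  \item If $c$ is empty or ends with a letter outside $X$, and $c'$ is
    empty or begins with a letter outside $X$, then
    $U(ca,g,bc')+Z=c\,U(a,g,b)\,c'+Z$.
  \end{enumerate}
\end{lemma}

\begin{proof}
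  If $(a,g,b)$ is admissible at $(u,v)$, there is a label-preserving
  morphism from $Q(a,g,b)$ to $Q$ sending the two ends to $u$ and $v$. Such
  morphisms preserve admissibility. Together with $agb\in U(a,g,b)$, this
  proves Point~1.

  In Point~2, the inclusion $\supseteq$ is clear. Multiples of terms in $F$
  lie in $Z$. A signature of any other element of $F$ requires two
  different parallel paths with labels in $\Span{X}$. In $Q(ca,g,bc')$,
  such paths lie inside $Q(a,g,b)$, so the corresponding admissible
  products lie in $c\,U(a,g,b)\,c'$.
\end{proof}

\begin{definition}
  A subspace of $\KY$ is \emph{regular} if it has the form
  \[U=Z+\sum_{i=1}^n\ \sum_{a\in A_i,\,b\in B_i}U(a,g_i,b),\]
  with $g_i\in F$ and regular languages $A_i,B_i\subseteq\Span{Y}$.
\end{definition}

\begin{proposition}\label{prop:quiver}
  Let $U\subseteq\KY$ be regular and let $\#$ be a new letter. There is a
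  quiver $Q$ for $F$ with labels in $Y\cup\{\#\}$ such that, for every
  nonzero $f\in\KY$, the polynomial $\#f\#$ has exactly one signature and
  is a $Q$-consequence if and only if $f\in U$.
\end{proposition}

\begin{proof}
  A nonempty regular language not containing $1$ is accepted by a
  nondeterministic automaton with one initial vertex, which has no incoming
  edges, and one final vertex, which has no outgoing edges, such that every
  vertex lies on an accepting path. We only use such automata. If $\gamma$
  is constant on the language, then parallel paths have the same value
  under $\gamma$, by cancellation. So parallel paths of length at most
  $\Delta$ have the same label.

  After splitting them, we may assume that all $A_i,B_i$ are nonempty and
  that $\gamma$ is constant on each. For each $i$, form a branch by joining
  in series an automaton for $B_i\#$, the quiver $\Theta_{g_i}$, and an
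  automaton for $\#A_i$. As further branches, take automata for the
  languages $\#C\#$, where $C$ ranges over the nonempty fibres of $\gamma$
  in $\Span{Y}$. Identify the starts of all branches to a vertex $\alpha$
  and their ends to a vertex $\omega$. Finally, add a separate vertex with
  a loop for each letter of $X$, so that $Q$ is a quiver for $F$. For all
  $w\in\Span{Y}$, we have $\sigma(\#w\#)=\{(\alpha,\omega)\}$. It remains
  to prove $J_{\alpha,\omega}=\#U\#$.

  A term in $F$ is admissible wherever its monomial occurs on a path.
  Together with Lemma~\ref{lem:local}, this gives the inclusion
  $\supseteq$. Conversely, let $(a',g',b')$ be admissible at
  $(\alpha,\omega)$, with vertices $p,q$ as in~\eqref{equ:admissible}. If
  $g'$ is a term, then $a'g'b'\in\#Z\#$. Otherwise, choose paths for $a'$,
  for $b'$, and for each monomial of $g'$. The latter run from $p$ to $q$
  and avoid $\#$, so they lie in one branch. Their parts within any one
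  automaton of this branch are parallel and have length at most $\Delta$.
  Thus, these parts have equal labels, and we may choose them equal.

  Since $g'$ has at least two monomials, the branch contains some
  $\Theta_{g_i}$, and the complete paths from $\alpha$ to $\omega$ differ
  only inside it. Their common initial and final parts have labels $b\#$
  and $\#a$, with $b\in B_i$ and $a\in A_i$. Unrolling these two parts
  shows that $a'g'b'\in U(\#a,g_i,b\#)$. This space lies in $\#U\#$ by
  Lemma~\ref{lem:local}.
\end{proof}

\section{Switches and machines}
\label{sec:machines}

Next, we encode reachability in a machine as membership in a regular
subspace. An elementary step comes from a relation in which all but two
monomials are discarded. The following definition ensures that no
unintended relations arise in this way.

\begin{definition}
  Consider a tuple $\tau=(U,L,L',N,\lambda,\delta)$, where $U\subseteq\KX$
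  is a regular subspace, $L,L',N\subseteq\Span{X}$ are regular languages
  with $L\cap L'=\emptyset$, $\lambda\in\K\setminus\{0\}$, and
  $\delta\in\mathbb{Z}$. Its \emph{edges} are the pairs
  $(w,w')\in L\times L'$ with
  \[|w'|=|w|+\delta\qquad\text{and}\qquad w'-\lambda w\in U+\K N.\]
  We call $\tau$ a \emph{switch} if these binomials span
  $(U+\K N)\cap\K(L\cup L')$.
\end{definition}

We write $U_\tau,L_\tau,\dots$ for the components of $\tau$. By linear
algebra, a switch has the following extension property.
\begin{itemize}
\item[(E)] Every function $\chi:L\cup L'\to\K$ with
  $\chi(w')=\lambda\chi(w)$ for all edges extends to a linear form on $\KX$
  that vanishes on $U+\K N$.
\end{itemize}
In particular, this applies to the function equal to $1$ on $L$ and to
$\lambda$ on $L'$. Hence, words in $L\cup L'$ are neither dead nor in $N$.

In this section and the next, we fix a finite set $T$ of switches. Let
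$\Gamma$ be the multigraph formed by their edges and the endpoints of these
edges. Walks may traverse edges in both directions. We also fix one edge
$(o,o')$ of some $\tau_0\in T$ and write $U_0=U_{\tau_0}$. By definition,
there is a polynomial
\begin{equation}\label{equ:H}
  H\in U_0\cap(o-\lambda_{\tau_0}^{-1}o'+\K N_{\tau_0}).
\end{equation}
By~(E), there is a linear form $\psi_0$ with $\psi_0(o)=1$ that vanishes on
$U_0$ and on $\supp(H)\setminus\{o,o'\}$.

\begin{definition}
  A \emph{machine} with $k$ registers has finitely many states, some of
  them \emph{halting}. Its \emph{configurations} are the pairs $(p,\w)$ of
  a state and a tuple $\w\in\Span{X}^k$. They form a multigraph, specified
  by finitely many tests and moves.
  \begin{enumerate}
  \item A \emph{test} is given by states $p\neq q$ and regular languages
    $C_1,\dots,C_k$. It joins $(p,\w)$ to $(q,\w)$ for
    $\w\in C_1\times\dots\times C_k$, with \emph{gain} $1$.
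  \item A \emph{move} $(p,q,j,\tau)$, with $\tau\in T$, joins $(p,\w)$ to
    $(q,\w')$ with gain $\lambda_\tau$, whenever $(w_j,w_j')$ is an edge of
    $\tau$ and the other entries agree.
  \end{enumerate}
  Each step may also be taken backwards, with the inverse gain. The gain of
  a walk is the product of the gains of its steps. A connected component is
  \emph{balanced} if all its closed walks have gain $1$.
\end{definition}

Let $z$ be a new letter. We identify a tuple $(w_1,\dots,w_k)$ with the
word $w_1z\cdots w_kz$, and extend this notation linearly in each entry.

\begin{proposition}\label{prop:machine}
  For every machine, there are a regular subspace
  $U'\subseteq\K\Span{X\cup\{z\}}$ and polynomials $\ell_p$, each of the
  form $aHb$ with monomials $a,b$, with the following property. If the
  entries of $\w$ are vertices of $\Gamma$ and the component of $(p,\w)$ is
  balanced, then $\ell_p\w\in U'$ if and only if this component contains a
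  configuration with a halting state.
\end{proposition}

\begin{proof}
  Let $P$ be the disjoint union of the states and the moves. Two states are
  \emph{identified at} $\w$ if a test joins them at $\w$, and halting
  states are \emph{erased at} every $\w$. A move $\mu=(p,q,j,\tau)$ is
  identified with $p$ at $\w$ if $w_j\in L_\tau$, is identified with $q$ if
  $w_j\in L'_\tau$, and is erased if $w_j\in N_\tau$. We regard
  identification as a symmetric relation.

  We store the state in a tuple of words indexed by $P$. Let $[p{:}u]$ be
  the tuple with entry $u$ at $p$ and $o$ elsewhere, and define
  $[p{:}u,q{:}v]$ likewise. Put $\ell_p=[p{:}H]$. Let $U'$ be the sum of
  $Z$ and the following spaces:
  \begin{enumerate}
  \item[(a)] $[p{:}u,q{:}U_0]\,\w$, for $p,q\in P$ identified at $\w$ and
    $u\in\supp(H)\setminus\{o\}$;
  \item[(b)] $[p{:}U_0]\,\w$, for $p\in P$ erased at $\w$;
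  \item[(c)] $[\mu{:}u]\,(w_1,\dots,w_{j-1},U_\tau,w_{j+1},\dots,w_k)$, for
    moves $\mu=(p,q,j,\tau)$, $u\in\supp(H)$, and arbitrary
    $w_i\in\Span{X}$.
  \end{enumerate}
  By Lemma~\ref{lem:local}, $U'$ is regular.

  We compute modulo $U'$. If $p,q$ are identified at $\w$, then~(a) gives
  \[\ell_p\w\equiv[p{:}H,q{:}H]\,\w\equiv\ell_q\w.\]
  If $p$ is erased at $\w$, then $\ell_p\w\equiv0$ by~(b). So, if a move
  $\mu$ joins $(p,\w)$ to $(q,\w')$, then~(c) yields
  $\ell_q\w'\equiv\ell_\mu\w'\equiv\lambda_\tau\ell_\mu\w
  \equiv\lambda_\tau\ell_p\w$. Hence, $\ell_p\w\equiv0$ throughout every
  component that contains a halting state.

  Conversely, assume that the component of the given configuration is
  balanced and contains no halting state. For $(p,\w)$ in this component,
  let $\chi_p(\w)$ be the gain of any walk to it from the given
  configuration. Outside the component, put $\chi_p(\w)=0$. For a move
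  $\mu=(p,q,j,\tau)$, we define $\chi_\mu$ as follows. Fix all entries
  except $w_j$, let $\chi_\mu$ agree with $\chi_p$ on $L_\tau$ and with
  $\chi_q$ on $L'_\tau$, and extend by~(E), where the zero function is
  extended by zero. Then $\chi_p(\w)=\chi_q(\w)$ if $p,q\in P$ are
  identified at $\w$. Moreover, $\chi_p(\w)=0$ if $p$ is erased at $\w$ or
  an entry of $\w$ is dead.

  Define a linear form $\chi$ by
  \begin{align*}
    \chi([p{:}o']\,\w)&=\chi_p(\w),\\
    \chi([p{:}o',q{:}v]\,\w)&=\chi_p(\w)\,\psi_0(v)
    \quad\text{if }p\neq q,\ \chi_p(\w)=\chi_q(\w),\ v\in\Span{X},
  \end{align*}
  and by zero on all other monomials. These prescriptions overlap only for
  $v\in\{o,o'\}$, where they agree. We check that $\chi$ vanishes on $U'$.
  It vanishes on $Z$, since $\psi_0$ and all $\chi_p$ do. In~(a), the
  function $v\mapsto\chi([p{:}u,q{:}v]\w)$ is a multiple of $\psi_0$ if
  $u=o'$. For the other $u$, it is zero because $\psi_0(u)=0$. In~(b), the
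  function $v\mapsto\chi([p{:}v]\w)$ is zero. In~(c), the function
  $\w\mapsto\chi([\mu{:}u]\w)$ is $\chi_\mu$ or zero. Finally, at the given
  configuration, $\chi(\ell_p\w)=-\lambda_{\tau_0}^{-1}\neq0$.
\end{proof}

\section{Counters}
\label{sec:counters}

In this section, we assume that $\Gamma$ has an infinite component
$\Gamma_0$ and deduce that $F$ is universal. Let $v_0$ be a shortest word
in $\Gamma_0$ and let $\kappa\geq1$ be an integer bounding all
$|\delta_\tau|$. The \emph{height}
\[\eta(w)=\lfloor(|w|-|v_0|)/\kappa\rfloor\]
is nonnegative on $\Gamma_0$ and changes by at most one along an edge. Only
finitely many words have a given height. By K\H{o}nig's lemma, there is a
path $v_0,v_1,\dots$ of distinct vertices, and its height tends to
infinity. Let $i_n$ be the last index with $\eta(v_{i_n})=n$. We represent
the number $n$ by $u_n=v_{i_n}$. Note that $i_n<i_{n+1}$ and that
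$\eta(v_i)\geq n$ for $i\geq i_n$.

Between $u_n$ and $u_{n+1}$, the height may rise by more than finitely many
states can record. The next lemma shows that a second register can absorb
this rise and then return to $v_0$.

\begin{lemma}\label{lem:mountain}
  There is a path in the grid $\mathbb{N}^2$ from $(i_n,0)$ to
  $(i_{n+1},0)$ on which $\phi(i,j)=\eta(v_i)-\eta(v_j)-n$ takes only the
  values $0$ and $1$.
\end{lemma}

\begin{proof}
  Choose $h\geq1$ with $\eta(v_h)\geq\eta(v_i)$ for all $i\leq i_{n+1}$,
  and consider the rectangle $[i_n,i_{n+1}]\times[0,h]$. We have
  $\phi\geq0$ on its bottom side and $\phi\leq1$ on its other three sides.
  Call a unit square of the rectangle high if $\phi\geq2$ at one of its
  corners. Then $\phi\geq0$ at all corners of a high square.

  Add modulo $2$ the bottom side and the boundaries of all high squares. In
  the resulting set of edges, exactly the two bottom corners have odd
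  degree, so they are connected. Each of these edges separates a high
  square from one that is not high, or lies on the bottom side in a square
  that is not high, or lies on another side in a high square. In all three
  cases, $0\leq\phi\leq1$ at its endpoints.
\end{proof}

We use the following result~\cite[Ch.~14]{Minsky}. There is a deterministic
program with two counters for which the set $\mathcal{K}$ of all $n$ such
that it halts on input $(n,0)$ is $\Sigma_1$-complete. Each non-halting
instruction either increments a counter and jumps, or branches on whether a
counter is zero and decrements it if it is not.

\begin{lemma}\label{lem:simulation}
  There are a machine and a computable sequence of configurations $c_n$,
  with registers in $\Gamma_0$, such that the component of $c_n$ contains a
  halting state if and only if $n\in\mathcal{K}$.
\end{lemma}

\begin{proof}
  Registers $1$ and $2$ are the counters, register $3$ holds the input, and
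  register $4$ is the counterweight. A switch changes lengths by a fixed
  amount, so the states can record the lengths of the registers modulo
  $\kappa$. We suppress this record in the notation. It allows us to permit
  a step along $\Gamma$ depending on the change of height it causes.

  An \emph{increment} of register $j$ from state $p$ to state $q$ uses two
  new states $s_0,s_1$. Tests for $w_4=v_0$ join $p$ to $s_0$ and $s_1$ to
  $q$. Among the states $s_e$, we permit exactly those steps of register
  $j$ or $4$ that preserve
  \[\eta(w_j)-\eta(w_4)-e.\]
  Thus, a walk through the increment from $p$ to $q$ raises $\eta(w_j)$ by
  one, and a walk that leaves on the side where it entered preserves
  $\eta(w_j)$. By Lemma~\ref{lem:mountain}, for every $n$, some walk from
  $p$ to $q$ changes $w_j$ from $u_n$ to $u_{n+1}$.

  Take one state for each instruction of the program. We implement
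  increments as above, decrements by reversed increments, and zero branches
  by tests for $\eta(w_j)=0$. To load the input, we add states $r,r'$.
  Steps of register $3$ lead from $r$ to $r$ if they preserve its height,
  and from $r$ to $r'$ if they lower it. An increment of register $1$ leads
  from $r'$ to $r$. A test for $w_3=v_0$ joins $r$ to the first instruction
  $p_0$.

  The edges of $\Gamma$ are recursively enumerable. So, given $n$, we can
  find a walk from $v_0$ to a vertex $y_n$ of height $n$ that never exceeds
  this height. Put $c_n=(r,(u_0,u_0,y_n,v_0))$. Let register $3$ follow
  this walk backwards, while register $1$ is kept at $u_{n-\eta(w_3)}$ in
  state $r$. This leads to $(p_0,(u_n,u_0,v_0,v_0))$. From there, we can
  follow the computation of the program, so we reach a halting state if
  $n\in\mathcal{K}$.

  Conversely, consider configurations in the component of $c_n$ that are
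  not inside an increment. At an instruction $p$, we have $w_3=v_0$, and we
  assign the program configuration $(p,\eta(w_1),\eta(w_2))$. At $r$, we
  assign $(p_0,\eta(w_1)+\eta(w_3),\eta(w_2))$, and at $r'$ the same with
  the first counter increased by one. Along any walk, successive program
  configurations are equal or differ by one forward or backward step. Since
  the program is deterministic, it halts from all of them or from none.
\end{proof}

Cycles in $\Gamma_0$ may have gains different from $1$. We cancel these
gains by running through the same cycles in a further register.

\begin{lemma}\label{lem:balance}
  In Lemma~\ref{lem:simulation}, we can arrange that the components of all
  $c_n$ are balanced.
\end{lemma}

\begin{proof}
  For a walk $\zeta$, in $\Gamma$ or among configurations, let
  $\nu(\zeta)\in\mathbb{Z}^T$ count forward minus backward uses of each
  switch. The values of $\nu$ on closed walks in $\Gamma_0$ form a subgroup
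  $\Lambda$. Choose closed walks $\zeta_1,\dots,\zeta_e$ at $v_0$ whose
  values form a basis of $\Lambda$, and a homomorphism
  $\rho:\mathbb{Z}^T\to\mathbb{Q}^e$ that maps this basis to the standard
  basis.

  Add a fifth register, initially $v_0$, that may move along $\Gamma$ in
  every state. Then enlarge the states by an element $\beta$ of the finite
  set $\rho(\mathbb{Z}^T)\cap[-R,R]^e$. Initially $\beta=0$, and each step
  adds its value under $\rho\nu$. Steps that would leave this set are
  omitted.

  Walks of the new machine project to walks of the old one. Conversely,
  after each step of an old walk, the fifth register can bring $\beta$ back
  to $[0,1)^e$ by a bounded number of the walks $\zeta_i^{\pm1}$. So, for
  large $R$, all old walks lift. In a closed walk in the component of
  $c_n$, every register describes a closed walk in $\Gamma_0$. Its value
  under $\nu$ therefore lies in $\Lambda\cap\ker\rho=0$, and its gain
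  is~$1$.
\end{proof}

Combining Lemma~\ref{lem:balance}, Propositions~\ref{prop:machine}
and~\ref{prop:quiver}, and Lemma~\ref{lem:linear} gives the following
criterion, in which constant terms are allowed.

\begin{theorem}\label{thm:criterion}
  If the edges of finitely many switches form a graph with an infinite
  component, then $F$ is universal. More precisely, for any $H$ as
  in~\eqref{equ:H}, there are a quiver $Q$ for $F$ with labels in
  $X\cup\{z,\#\}$ and computable sequences of monomials $a_n,b_n$ such that
  $a_nHb_n$ has exactly one signature and is a $Q$-consequence if and only
  if $n\in\mathcal{K}$.
\end{theorem}

\section{Assumptions without constant term}
\label{sec:sets}

In this section, no element of $F$ has a constant term. Then two different
parallel paths in $Q(a,g,b)$ both traverse $\Theta_g$ from entry to exit.
Consequently, $U(a,g,b)=a\,W(a,g,b)\,b$, where $W(a,g,b)$ is spanned by
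\begin{itemize}
\item the monomials $m\in\supp(g)$ such that $amb$ is dead, and
\item the polynomials $h\in\K\supp(g)$ such that $chc'\in F$ for a suffix
  $c$ of $a$ and a prefix $c'$ of $b$.
\end{itemize}
For fixed $g$, this space depends only on the last $\Delta$ letters of $a$,
the first $\Delta$ letters of $b$, and on whether $a$ and $b$ are dead.

\begin{definition}
  A \emph{circuit} of a space of polynomials is a nonzero element whose
  support is minimal under inclusion. The \emph{link graph} of $F$ has
  vertex set $\Span{X}$. Two distinct monomials are adjacent if they occur
  together in a circuit of some $U(a,g,b)$.
\end{definition}

\begin{theorem}\label{thm:sets}
  Let $F$ be a finite set of nonzero polynomials without constant term over
  a computable field. If all components of its link graph are finite, then
  $F$ is decidable. Otherwise, $F$ is universal.
\end{theorem}

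\begin{proof}
  Assume that all components are finite and let $Q$ have labels in $Y$.
  Define the link graph on $\Span{Y}$ in the same way. By the description
  of $W(a,g,b)$, each of its edges changes one maximal factor over $X$
  along an edge of the link graph on $\Span{X}$. So its components are
  finite as well. Given $f$, we can therefore compute the union $C$ of the
  components that meet $\supp(f)$. Every space of polynomials is spanned by
  its circuits. Hence, the coordinate projection onto $\K C$ maps each
  $U(a,g,b)$ into itself, and maps it to zero unless $a\supp(g)b$ meets
  $C$. By Lemma~\ref{lem:local}, $f\in J_S$ can thus be tested using only
  the finitely many admissible triples for which $a\supp(g)b$ meets $C$.
  This is finite-dimensional linear algebra, so $F$ is decidable by
  Lemma~\ref{lem:linear}.

  For the second statement, it suffices by Theorem~\ref{thm:criterion} to
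  cover all edges of the link graph by finitely many switches. Fix $g\in F$
  and put $D=\supp(g)$. Partition $\Span{X}^2$ into finitely many products
  $A\times B$ of regular languages on which $W=W(a,g,b)$, $\gamma(a)$, and
  $\gamma(b)$ are constant. Then the languages $AuB$, $u\in D$, are
  pairwise disjoint. Let $m\neq m'$ occur in a circuit $h$ of $W$. We
  construct a switch whose edges include all $(amb,am'b)$ with $a\in A$ and
  $b\in B$.

  The set $\supp(h)\setminus\{m'\}$ is linearly independent modulo $W$.
  Extend it to a basis $D_0\subseteq D$ of $\K D/W$ and let
  $\psi:\K D\to\K$ be the coordinate of $m$. Then $\psi(m)=1$, and
  $\psi(h)=0$ implies $\psi(m')\neq0$. Put
  \begin{gather*}
    U=Z+\sum_{a\in A,\,b\in B}aWb,\qquad L=AmB,\qquad L'=Am'B,\\
    N=A(D_0\setminus\{m\})B,\qquad\lambda=\psi(m'),\qquad\delta=|m'|-|m|.
  \end{gather*}
  We have $U+\K N=Z+\sum a(\ker\psi)b$. Let
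  $D'=\{u\in D\mid\psi(u)\neq0\}$. No word of $AD'B$ is dead, since $\psi$
  vanishes on $W$. Hence, $U+\K N$ is spanned by monomials outside $AD'B$
  together with the differences
  \[\frac{aub}{\psi(u)}-\frac{au'b}{\psi(u')},
  \qquad a\in A,\ b\in B,\ u,u'\in D'.\]
  Consider the equivalence relation on $AD'B$ generated by the pairs
  $(aub,au'b)$. Each class meets both $L$ and $L'$, and $|aub|-|u|$ is
  constant on it. In the basis $aub/\psi(u)$, the differences span the
  polynomials whose coefficients sum to zero on every class. So
  $(U+\K N)\cap\K(L\cup L')$ is spanned by the binomials $w'-\lambda w$
  with equivalent $w\in L$ and $w'\in L'$. These satisfy $|w'|=|w|+\delta$,
  so we have a switch.
\end{proof}

\begin{example}
  If $F$ is homogeneous for some positive weights of the letters, then it
  is decidable. This covers the Leibniz rule $dh-hd-bh$. The set
  $\{x^2-x\}$ is universal, since it links all positive powers of $x$.
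  Adding assumptions can remove links: for $\{x^2-x,\,x^2\}$, all circuits
  are terms, so this set is decidable.
\end{example}

\section{A single assumption}
\label{sec:single}

We now take $F=\{g\}$. Until Theorem~\ref{thm:single}, we assume that $g$
has a nonzero constant term, so that $Z=0$. Let $M=\supp(g)\setminus\{1\}$,
let $M^*$ be the monoid generated by $M$, and let $I$ be the ideal
generated by $g$ in the algebra $\K M^*$. The paths of $\Theta_g$ are now
cycles, so one admissible triple forces infinitely many others.

\begin{lemma}\label{lem:flower}
  For all monomials $a,b$, we have $U(a,g,b)=aIb$.
\end{lemma}

\begin{proof}
  A signature of $g$ in $Q(a,g,b)$ has the form $(p,p)$ with $p$ in
  $\Theta_g$. The products admissible through the entry vertex span $aIb$.
  Let $p$ be an interior vertex of the cycle of $m=m_1m_2\in M$, where
  $m_2$ leads from the entry to $p$. If $(p,p)\in\sigma(g)$, then
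  $M\subseteq m_2M^*m_1$. Comparing lengths gives $m_1m_2=m_2m_1$, so
  $m_1,m_2$ are powers of one word. By induction on length, so are all
  elements of $M$. The products admissible through $p$ are therefore
  $aum_1gm_2vb=aumgvb\in aIb$, with $u,v\in M^*$.
\end{proof}

For univariate $g$, the forced relations prevent counting.

\begin{proposition}\label{prop:univariate}
  If $g\in\K[x]$ has a nonzero constant term, then $\{g\}$ is decidable.
\end{proposition}

\begin{proof}
  We decide $f\in J_S$. The space $J_S$ is graded by the sequence of
  letters different from $x$. So we fix such a sequence $y_1,\dots,y_k$ and
  identify $x^{n_0}y_1x^{n_1}\cdots y_kx^{n_k}$ with
  $x^{n_0}\otimes\dots\otimes x^{n_k}$. The generators of $J_S$ are then
  tensors with one factor $x^ng$ and other factors $x^{n_j}$.

  Let $e$ be the greatest common divisor of the exponents in $g$. Compute
  $n_*$ and a positive multiple $p$ of $e$ with
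  $\sigma(x^{n+p})=\sigma(x^n)$ for $n\geq n_*$, and put $n^*=2n_*+p$. The
  following replacements turn generators into generators:
  \begin{enumerate}
  \item replacing $n_j\geq n_*$ by any $n_j'\geq n_*$ with
    $n_j'\equiv n_j\pmod p$;
  \item replacing $n$ by any $n'\geq n^*$ with $n'\equiv n\pmod e$.
  \end{enumerate}
  The first preserves the signatures of the cofactors. For the second, we
  may add any exponent of $g$ to $n$ by Lemma~\ref{lem:flower}, and so
  reach $n'+ip$ for large $i$. From any exponent that is at least
  $2n_*+2p$, we may subtract $p$, since one of the two cofactors
  contributes at least $n_*+p$.

  As $\K[x]/(g)$ has finite dimension, we can compute $P\neq0$ with
  $g\mid P(x^p)$. Choose $r>\max(\deg f,n^*+\Delta)$ and let $\pi$ take
  remainders modulo $x^rP(x^p)$. It fixes polynomials of degree less than
  $r$. For $n\geq r$, $\pi(x^n)$ is a combination of monomials $x^{n'}$
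  with $n'\geq r$ and $n'\equiv n\pmod p$. For $n\geq n^*$, $\pi(x^ng)$ is
  divisible by the coprime polynomials $g$ and $x^{n^*}$, and its exponents
  are congruent to $n$ modulo $e$. So it is a combination of polynomials
  $x^{n'}g$ as in the second replacement.

  Thus, $\pi^{\otimes(k+1)}$ fixes $f$ and maps every generator into the
  span of the generators whose factors have degree less than $r+p\deg P$.
  It suffices to test membership in this finite-dimensional span.
\end{proof}

If $g$ involves two letters, we look for words between which the forced
relations create no shortcuts. We use the following test.

\begin{lemma}\label{lem:periodic}
  Let $A$ be a regular language, $b$ a monomial, and $m\in M$. Assume that
  the words $aub$, for $a\in A$ and $u\in\supp(g)$, are pairwise distinct.
  Assume also that, for each $a\in A$, some linear form vanishing on
  $U=\sum_{a'\in A}a'Ib$ equals $1$ at $ab$ and vanishes at all these words
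  except $ab$ and $amb$. Then the pairs $(ab,amb)$, $a\in A$, are edges of
  one switch.
\end{lemma}

\begin{proof}
  Write $g=\sum c_uu$ and take $L=Ab$, $L'=Amb$, $N=A(M\setminus\{m\})b$,
  $\lambda=-c_1/c_m$, and $\delta=|m|$. The space $U$ is regular by
  Lemma~\ref{lem:flower}, and the given pairs are edges. Modulo their
  binomials, any element of $(U+\K N)\cap\K(L\cup L')$ becomes a
  combination of words in $L$. The linear forms show that all its
  coefficients are zero.
\end{proof}

We say that a linear form $\psi$ on $\K M^*$ \emph{isolates} $m\in M$ if
$\psi(1)=1$ and $\psi$ vanishes on $I$ and on $M\setminus\{m\}$.

\begin{lemma}\label{lem:isolate}
  For every total order on $X$, some linear form isolates a word $m\in M$
  such that $mmm\cdots$ is the lexicographically least infinite product of
  elements of $M$.
\end{lemma}

\begin{proof}
  The least infinite product $\s$ exists by compactness. For $u,v\in M^*$,
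  we have $uv\s\geq u\s\geq\s$, so $uv\s=\s$ if and only if $u\s=v\s=\s$.
  Hence, there is an algebra homomorphism $\theta:\K M^*\to\K[\xi]$ with
  $\theta(u)=\xi^{|u|}$ if $u\s=\s$ and $\theta(u)=0$ otherwise. By
  minimality, the first factor $u\in M$ of $\s$ satisfies $u\s=\s$. Let $m$
  be the longest word in $M$ with this property. Such words are prefixes of
  $\s$, so they have distinct lengths and $\theta(g)$ has degree $|m|$. Let
  $\psi(f)$ be the constant term of the remainder of $\theta(f)$ modulo
  $\theta(g)$. This form isolates $m$.
\end{proof}

\begin{proposition}\label{prop:multivariate}
  If $g$ has a nonzero constant term and involves at least two letters,
  then $\{g\}$ is universal.
\end{proposition}

\begin{proof}
  By Theorem~\ref{thm:criterion}, it suffices to connect all powers of a
  nonempty word $t$ by finitely many switches.

  \emph{Case 1: at most one letter has a power in $M$.} We first find
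  $m=m_1m_2\in M$, isolated by a form $\psi$, and $k$ such that
  $t=m_1^km_2^k$ is not a factor of any word in $M^*$.

  Suppose that some word of $M$ ends with a letter $y$ having no power in
  $M$. The mirror image of Lemma~\ref{lem:isolate}, with $y$ least, gives
  an isolated word $m=m_1y$. For large $k$, the word $y^k$ is not a factor
  in $M^*$, as it would contain a whole element of $M$.

  Otherwise, all words of $M$ end with the same letter $x$. Let $j\geq0$ be
  minimal such that some word of $M$ begins with $x^j$ followed by a
  different letter. Lemma~\ref{lem:isolate}, with $x$ greatest, gives an
  isolated word with prefix $m_1=x^jy$, where $y\neq x$. If a large power
  of $m_1$ were a factor in $M^*$, it would contain a product $uu'$ of two
  elements of $M$ with $y$ occurring in $u'$. Now $u$ ends with $x$ and
  $u'$ begins with $x^j$. This is impossible, since $x^{j+1}$ does not
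  occur in powers of $m_1$.

  Having found $t$, we take $A=t^r(t^2)^*m_1^i$ and $b=m_2^i$, for
  $r\in\{0,1\}$ and $0\leq i<k$. The sets $aM^*b$, $a\in A$, are pairwise
  disjoint. Indeed, an equality $m_1^iu=t^{2n}m_1^iu'$ with $n\geq1$ would
  make $t$ a factor of $u$. So Lemma~\ref{lem:periodic} applies, with the
  form that sends $aub$ to $\psi(u)$ for $u\in M^*$ and all other monomials
  to zero. These $2k$ switches join $t^nm_1^im_2^i$ to
  $t^nm_1^{i+1}m_2^{i+1}$, and thus connect all powers of $t$.

  \emph{Case 2: two letters $x,y$ have powers in $M$.} Let $x^k,y^l$ be the
  highest such powers. Let $\bar g$ be the image of $g$ in the commutative
  ring $\K[x,y]$, where the other letters are sent to zero, and put
  $R=\K[x,y]/(\bar g)$. The polynomial $\bar g(x,0)$ has degree $k$.
  Setting $y=0$ and taking the constant term of the remainder modulo
  $\bar g(x,0)$ gives a form $\psi_x$ on $R$ whose pullback isolates $x^k$.
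  Similarly, we obtain $\psi_y$ for $y^l$.

  Put $t=x^ky^{le}$ with $e>\Delta^2$. We claim that $\bar g$ is coprime to
  every nonzero polynomial in $t$. A common factor is homogeneous for the
  weights $le$ of $x$ and $-k$ of $y$. It has a nonzero constant term, so
  its weight is zero. Any other monomial $x^\alpha y^\beta$ in it would
  satisfy $e\leq\alpha le=\beta k\leq\Delta^2$, which proves the claim.
  Hence, $R$ is a torsion-free $\K[t]$-module. Multiplication by any
  monomial in $x,y$ is also injective on $R$, since $\bar g(0,0)\neq0$.

  Let $V\subseteq R$ be the image of $\K\supp(g)$. The module $\K[t]V$ is
  finitely generated and torsion-free, hence free. Fix a basis and choose
  $p>\Delta$ larger than the degrees of all coordinates of elements of $V$.
  Then the sum $\sum_nt^{pn}V$ is direct.

  Let $w_0=1$ and $w_i=x^ky^{l(i-1)}$ for $1\leq i\leq e+1$, so that
  $w_{e+1}=t$. For $0\leq r<p$ and $0\leq i\leq e$, take
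  $A=t^r(t^p)^*w_i$ and $b=1$. Let $(m,\psi)$ be $(x^k,\psi_x)$ if $i=0$
  and $(y^l,\psi_y)$ otherwise. The words $au$, for $a\in A$ and
  $u\in\supp(g)$, are distinct since $p>\Delta$. The sum of the spaces
  $aV$, $a\in A$, is direct. So, for each $a$, there is a form on $R$ that
  sends $av$ to $\psi(v)$ for $v\in V$ and vanishes on the other summands.
  Its pullback to $\KX$ vanishes on the whole ideal $(g)$, so
  Lemma~\ref{lem:periodic} applies. The resulting switches join $t^nw_i$ to
  $t^nw_{i+1}$ for all $n$ and $i$.
\end{proof}

\begin{example}
  For $g=di-1$ from Example~\ref{ex:running}, we are in Case~1 and can take
  $t=ddii$. Four switches produce the path $1,\ di,\ t,\ tdi,\ t^2,\dots$,
  so $\{di-1\}$ is universal.
\end{example}

We now drop the assumption on the constant term. Let $\sim_g$ be the
smallest congruence on $\Span{X}$ in which all monomials of $g$ are
equivalent.

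\begin{theorem}\label{thm:single}
  Let $g$ be a nonconstant polynomial over a computable field. Then $\{g\}$
  is decidable if and only if all classes of $\sim_g$ are finite or $g$ is
  univariate with nonzero constant term. Otherwise, $\{g\}$ is universal,
  already for claims $agb$ with monomials $a,b$ and for a quiver with two
  additional labels.
\end{theorem}

\begin{proof}
  If $g$ has a nonzero constant term, then all classes are infinite, and
  Propositions~\ref{prop:univariate} and~\ref{prop:multivariate} apply.
  Otherwise, $W(a,g,b)=\K g$ for all $a,b$. Indeed, this is clear if $g$ is
  a term. If it is not, then no word is dead, and $chc'=g$ with
  $h\in\K\supp(g)$ forces $c=c'=1$ by comparing shortest monomials. So the
  components of the link graph are the classes of $\sim_g$, and
  Theorem~\ref{thm:sets} applies. Finally, each of the switches constructed
  for $\{g\}$ has an edge for which $H$ in~\eqref{equ:H} can be taken to be
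  a scalar multiple of some $agb$.
\end{proof}

\section{Summary and discussion}

For a single assumption, decidability over all quivers depends only on its
support. If one monomial of $g$ is a proper factor of another, then
$\sim_g$ has an infinite class. Hence, the equation $aa^-a-a$ of an inner
inverse and the Weyl relation $dx-xd-1$ are universal. The polynomial
$xy-yx^2$ is decidable, since its congruence preserves $k$ and
$\sum_jn_j2^{-j}$ on the words $x^{n_0}y\cdots yx^{n_k}$. The answer is not
an invariant of the quotient algebra: in characteristic different from two,
the decidable polynomial $x^2-1$ and the universal polynomial $x^2-x$
define isomorphic algebras.

The quiver of Theorem~\ref{thm:criterion} also works for any larger finite
set of assumptions in which each new polynomial involves a new letter. One
only adds loops for the new letters at its separate vertex. Therefore, the
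five assumptions in the running example of~\cite{CHRR}, which include
$di-1$, form a universal set.

Our results also limit what completion can achieve. In~\cite{CHRR}, a
compatible polynomial is called $Q$-order compatible if it has the same
signatures as its leading monomial. By~\cite[Cor.~1]{CHRR}, a compatible
polynomial that reduces to zero by $Q$-order compatible $Q$-consequences of
$F$ is itself a $Q$-consequence. Reducibility to zero by a fixed finite set
is decidable, so we obtain the following.

\begin{corollary}
  For $F=\{di-1\}$, and for every other universal $F$, there is a quiver
  $Q$ for $F$ such that, whatever the monomial order, no finite set of
  $Q$-order compatible $Q$-consequences reduces all $Q$-consequences to
  zero.
\end{corollary}

Several questions remain. For sets of several polynomials with constant
terms, Theorem~\ref{thm:criterion} gives a sufficient condition for
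universality, but we have no classification. We do not give an algorithm
for testing the finiteness conditions in Theorems~\ref{thm:sets}
and~\ref{thm:single}. Finally, our quivers have distinct parallel paths
with equal labels, so consistency is a real restriction on their
representations. It would be interesting to know how the classification
changes when such paths are excluded.

\end{document}
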